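# Learning Optimal Multi-Item Auctions at the Single-Item Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to learn an auction with nearly optimal revenue when every bidder has $m$ independent private parameters and arbitrary lotteries are allowed. For a single item, this number grows as $\epsilon^{-2}$ in the additive error $\epsilon$. The single-item analysis does not extend to several items. There, the best known bounds grow as $\epsilon^{-4}$ for a truthful mechanism with one buyer, and as $\epsilon^{-3}$ for an $\epsilon$-Bayesian incentive compatible mechanism with many bidders. We show that the correct exponent is $2$ in both cases, for all Lipschitz valuations. For one buyer, it suffices to compute an optimal menu for the product of the empirical marginals and discount its prices. For many bidders, we reduce to the one-buyer problem by a calibration procedure. In particular, for any fixed number of unit-demand bidders and $m$ items, we prove that the sample complexity is $\tilde\Theta(m/\epsilon^2)$.

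## 1 Introduction

Revenue maximization from samples is a basic problem at the interface of learning theory and mechanism design. A seller observes independent samples of the bidders' values and must design an auction whose expected revenue is within $\epsilon$ of the optimum [9]. The single-item case is well understood: for $n$ independent bidders with values in $[0,1]$, the sample complexity is $\tilde\Theta(n/\epsilon^2)$ [14].

A central extension is the sale of several items. Optimal mechanisms may then be infinite menus of lotteries, and correlated item values can force exponentially many samples [11]. Gonczarowski and Weinberg [12] showed that polynomially many samples suffice when the values are independent. Their mechanism is exactly truthful for one buyer and $\epsilon$-Bayesian incentive compatible ($\epsilon$-BIC) for several.

The degree of this polynomial has remained open. The known approach rounds values to a grid and learns the rounded distribution. A grid of width $\epsilon$ suffices for $\epsilon$-BIC, while restoring exact truthfulness calls for width $\epsilon^2$. With the sharp bounds of Guo et al. [13] for finite supports, this gives $\tilde O(m/\epsilon^4)$ samples for one unit-demand buyer. For $n$ unit-demand bidders and a loss of $\epsilon$ per bidder, it gives $\tilde O(nm/\epsilon^3)$. To our knowledge, no smaller exponents were known.

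The usual routes to the rate $\epsilon^{-2}$ are closed. Optimal revenue is not monotone under stochastic dominance [15], and uniform convergence over menus fails. As an example, take two items, with $v_1$ uniform on $[0,1]$ and $v_2=1$. Offer the lottery $(a/2,0)$ at price $a^2/4$ for every $a\in[0,1]$. For every sampled value $a$ of $v_1$, also offer $(a/2,1/2)$ at price $a^2/4+1/2$. With ties broken for the seller, the empirical revenue exceeds the true revenue by $1/2$ at every sample size.

In this paper, we attain the rate $\epsilon^{-2}$ by restricting attention to nearly optimal menus. A discount of size $s$ can only move a buyer toward options that were originally more expensive. If the menu is nearly optimal, few buyers can move far, since otherwise the discount would improve it. We use this to split a smoothed payment function into layers, one for each dyadic $s$. The layer at scale $s$ has slope $O(1/s)$ but mean only about $s$. Its sampling error depends on the product of these two quantities, so every layer is estimated at the parametric rate.

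Our contributions are: (a) an exactly truthful one-buyer learner with optimal dependence on $\epsilon$; (b) an $\epsilon$-BIC learner for any number of bidders with the same dependence; and (c) a lower bound showing that, for unit-demand bidders, the dependence on $m$ is optimal too. Optimality is up to logarithmic factors. We do not determine the optimal dependence on $n$, or on $m$ for other valuations. As in [12], we count samples and not running time.

**Related Work.** The closest works are [12, 13], discussed above. Brustle et al. [6] extend polynomial learnability to structured correlations through robustness in Prokhorov distance. Other work learns simple auctions that earn a constant fraction of the optimum [7, 21]. Teng and Wang [23] obtain nearly tight bounds for a unit-demand buyer when the benchmark is the best item pricing, whereas our benchmark includes all lotteries. For one item and one buyer, see [18, 19].

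Holzman et al. [17] characterize uniform estimation in product spaces by the VC dimension along axis-parallel lines. The example above shows that this dimension is infinite for the level sets of payment functions.

We use several known devices. Discounting prices to gain robustness is an idea attributed to Nisan [2, 8], and sharing a general profit with the buyer appears in Madarász and Prat [20]. Replacing a report by a surrogate with a prescribed distribution comes from [3, 10, 16, 22]. Our calibration is an instance of the multiplicative weights method [1]. The main new step is the use of all discount scales at once, together with near-optimality, to control the sampling error.

## 2 Setup and Notation

**Problem Formulation.** There are $n$ bidders and a finite set $O$ of outcomes. Bidder $j$ has a type $v_j\in[0,1]^m$ and a known valuation $w_j(v_j,o)\in[0,1]$, extended linearly to the set $\Delta(O)$ of lotteries. Utility is value minus payment. The type profile follows an unknown distribution $D$, and a sample is one profile drawn from $D$.

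A mechanism maps reports to a random outcome and nonnegative payments. It is *$\epsilon$-BIC* if no type in $[0,1]^m$ gains more than $\epsilon$ in expectation by misreporting when the others are truthful. It is *interim individually rational (IR)* if every truthful type has nonnegative expected utility, and *ex-post IR* if its realized utility is always nonnegative. Let $\mathsf{Rev}(D)$ be the supremum of the expected revenue over $0$-BIC, interim IR mechanisms.

**Assumptions.** We always make Assumption 1 and one of Assumptions 2 and 3. The model of [12] corresponds, after scaling, to Assumptions 1 and 2.

**Assumption 1 (Independence).** All $nm$ coordinates are independent under $D$. We write $D_j$ for the distribution of $v_j$.

**Assumption 2 (Lipschitz valuations).** Each $w_j(\cdot,o)$ is $L$-Lipschitz in the $\ell_1$ norm. In this case we set $d=Lm^{3/2}$.

**Assumption 3 (Convex valuations).** Each $w_j(\cdot,o)$ is convex, nondecreasing and $L$-Lipschitz in the $\ell_\infty$ norm. In this case we set $d=Lm$.

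A function on $[0,1]^m$ is *$L$-regular* if it satisfies the condition in the assumption being used. Averages, finite-valued suprema and the addition of constants preserve $L$-regularity. For the auction itself we take $L\ge 1/m$, increasing $L$ if necessary.

Throughout, $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides polylogarithmic factors in $n,m,d,1/\epsilon,1/\delta$. We write $\hat D=\prod_j\hat D_j$ for the product of the $nm$ empirical marginals.

**Screening Problems and the Computation Oracle.** A *screening problem* has one buyer, a compact metric space $\mathcal X$ of outcomes, and a continuous valuation $w:[0,1]^m\times\mathcal X\to[0,1]$. Each $w(\cdot,x)$ is $L$-regular, and here any $L>0$ is allowed.

A *menu* is a compact set $M\subseteq\mathcal X\times[0,1]$ of options $(x,p)$ in which every type has an option with $w(v,x)-p\ge0$. The buyer chooses an option of maximum utility.

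A *payoff rule* for the seller is a function
$$\pi(x,p)=\alpha p+f(x),$$
where $\alpha\in[0,1]$ and $f:\mathcal X\to[0,1-\alpha]$ is continuous. Let $\mathsf{OPT}_P(\pi)$ be the supremum over menus of the expected payoff when $v\sim P$ and ties favor the seller. For finitely supported $Q$, we write $\mathsf{Oracle}(Q,\pi)$ for a menu within $\eta$ of this supremum, where $\eta$ is a parameter of our algorithms.

## 3 Discounted Empirical Menu Algorithm

For a menu $M$, a payoff rule $\pi$ and $s\in(0,1]$, the *discounted menu* $M_s$ is obtained in three steps:

1. Replace the price $p$ of each option by $p-s\pi(x,p)$.
2. If the lowest price is negative, raise all prices equally so that it becomes zero.
3. Delete options priced above $1$.

After the second step, either no price has increased or some option is free. Hence $M_s$ is a menu, and no deleted option would have been chosen. When $\pi(x,p)=p$, the operation simply multiplies prices by $1-s$.

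> **Algorithm 1** (Discounted empirical menu, $n=1$)
>
> 1. Let $J$ be the least positive integer with $50J2^{-J}\le\epsilon$, and set $\eta=2^{-J}$.
> 2. Form $\hat D$ from $N$ samples.
> 3. With $\mathcal X=\Delta(O)$ and $\pi(x,p)=p$, compute $M=\mathsf{Oracle}(\hat D,\pi)$.
> 4. Output $M_\eta$.

**Sample Complexity Bounds.**

**Theorem 1.** *Let $n=1$. With $N=O\big(d\epsilon^{-2}\log^4\frac{2md}{\epsilon\delta}\big)$ samples, Algorithm 1 yields a truthful, ex-post IR mechanism whose revenue is at least $\mathsf{Rev}(D)-\epsilon$ with probability at least $1-\delta$.*

The theorem follows from a deterministic statement. Call two distributions on $[0,1]$ *$\gamma$-close* if
$$\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|\le\gamma\qquad\text{for every interval }I.$$
Two product distributions are $\gamma$-close if their corresponding marginals are.

**Theorem 2.** *Let $J\ge1$ be an integer, $\eta=2^{-J}$ and $\kappa=50J\eta$. Let $P$ and $Q$ be $\gamma$-close product distributions on $[0,1]^m$, where $\gamma>0$ satisfies*
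$$10\,d\,\ell\,\gamma^2\le\eta^2,\qquad \ell:=2+2\ln m+\max\Big\{0,\ln\frac1{L\gamma^2}\Big\}.\tag{1}$$
*Consider any $L$-regular screening problem, any payoff rule $\pi$, and any menu $M$ within $\eta$ of $\mathsf{OPT}_Q(\pi)$. Under $P$, and however ties are broken, the expected payoff of $M_\eta$ is at least*
$$\max\{\mathsf{OPT}_P(\pi),\mathsf{OPT}_Q(\pi)\}-\kappa.$$
*In particular, $|\mathsf{OPT}_P(\pi)-\mathsf{OPT}_Q(\pi)|\le\kappa$.*

Both theorems are proved in Appendix A. Closeness concerns only the marginals, so Theorem 2 applies even to valuations and payoff rules chosen after seeing the samples. The next section depends on this.

## 4 Extension to Many Bidders by Calibration

With several bidders, an error in one bidder's distribution changes the incentives of the others. We let each bidder buy a *message* from a menu and apply a fixed outcome rule to the messages. The menus must raise revenue while keeping the message distributions close enough to prescribed ones. Payoff rules let us trade off these two goals.

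Set $\tau=\epsilon/100$. Let $J$ be the least positive integer with $\kappa=50J2^{-J}\le\tau/n$, and let $\eta=2^{-J}$. Partition $[0,1]^m$ into a set $C$ of cubic cells of side $1/\lceil d/\eta^2\rceil$. Each $w_j(\cdot,o)$ varies by at most $\eta^2$ on a cell. The cells serve as messages.

A *plan* consists of an outcome rule $X:C^n\to\Delta(O)$, a product distribution $\mu=\prod_j\mu_j$ on $C^n$, and targets $r_j\in[0,1/n]$. It gives bidder $j$ a screening problem with outcome space $C$ and valuation
$$\bar w_j(z,c_j)=\tfrac1n\,\mathbb E_{c_{-j}\sim\mu_{-j}}\,w_j\big(z,X(c)\big).$$
This valuation is $(L/n)$-regular. The plan is *feasible* if, for every $j$ and every payoff rule $\pi=\alpha p+f$ in bidder $j$'s problem,
$$\mathsf{OPT}_{\hat D_j}(\pi)\ge\alpha r_j+\mathbb E_{\mu_j}f-2\kappa.\tag{2}$$

The *tests* of a plan are the functions $\psi$ and $1-\psi$ on $C^n$, where
$$\psi(c)=w_k\big(z,X(c_k^\circ,c_{-k})\big),$$
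$k$ is a bidder, $z$ is the center of a cell, and $c_k^\circ\in C$ is fixed. For each test $\psi$ and $0\le j\le n$, let
$$H_j^\psi(c_1,\dots,c_j)=\mathbb E_{c_{>j}\sim\mu_{>j}}\,e^{\tau\psi(c)}.$$

We create one *expert* $e=(\psi,c')$ for each test $\psi$ and each $c'\in C^n$, and a revenue expert $e=0$. There are $K\le1+2n|C|^{n+2}$ experts. When bidder $j$ chooses the option $(c_j,p)$, their scores are
$$\rho_{(\psi,c'),j}=\frac{H_j^\psi(c'_{<j},c_j)}{H_{j-1}^\psi(c'_{<j})}-1,\qquad \rho_{0,j}=4\tau(r_j-p).$$
For $e\ne0$, the score $\rho_{e,j}$ depends only on $c_j$, lies in $[-2\tau,2\tau]$, and has mean zero under $\mu_j$.

> **Algorithm 2** (Calibrated menus)
>
> 1. Form $\hat D$ from $N$ samples. Choose a feasible plan with $\sum_jr_j$ within $\tau$ of the supremum.
> 2. Draw $T=\lceil\tau^{-2}\ln(3K/\delta)\rceil$ further samples $v^{(1)},\dots,v^{(T)}$. Set $Z_e=1$ for every expert.
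> 3. For $j=1,\dots,n$ and $t=1,\dots,T$:
>    - Set $\lambda_e=Z_e/\sum_{e'}Z_{e'}$. Let $\pi$ have $\alpha=\lambda_0$ and $f=\sum_{e\ne0}\lambda_e\big(\frac12-\frac{\rho_{e,j}}{4\tau}\big)$.
>    - Set $M^{j,t}=\big(\mathsf{Oracle}(\hat D_j,\pi)\big)_\eta$, with a fixed tie-breaking rule.
>    - Evaluate the scores at the option that $v_j^{(t)}$ chooses from $M^{j,t}$. Multiply each $Z_e$ by $1+\rho_{e,j}/4$.
> 4. Output the following mechanism. Given reports $b_j$, draw independent uniform $t_j\in[T]$, and let $(c_j,p_j)$ be the choice of $b_j$ from $M^{j,t_j}$. Draw $o\sim X(c)$ and charge bidder $j$ the amount $p_j\,w_j(b_j,o)/\bar w_j(b_j,c_j)$, or zero if the denominator vanishes.

**Sample Complexity Bounds.**

**Theorem 3.** *With $N+T=\tilde O\big(n(d+m)/\epsilon^2\big)$ samples, Algorithm 2 outputs an ex-post IR mechanism. With probability at least $1-\delta$, it is $\epsilon$-BIC for $D$ and has revenue at least $\mathsf{Rev}(D)-n\epsilon$.*

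Replacing $\epsilon$ by $\epsilon/n$ makes the total loss $\epsilon$.

*Proof Sketch.* By Theorem 2, every BIC and interim IR mechanism for $D$ induces a feasible plan. By Theorem 2 again, the expected total weight of the experts barely grows in step 3. A revenue shortfall or a biased test would make some weight large, so neither occurs. Appendix B gives the full proof.

## 5 Applications

**Unit-Demand Bidders.** Here an outcome is a partial matching of $m$ items to the bidders, and a bidder who receives item $i$ has value $v_{j,i}$. Assumption 3 holds with $L=1$. Theorem 1 therefore uses $\tilde O(m/\epsilon^2)$ samples, and Theorem 3 uses $\tilde O(nm/\epsilon^2)$. Appendix C proves the following converse.

**Theorem 4.** *Let $n,m\ge1$ and $\epsilon\le1/800$. Suppose that for every $D$ satisfying Assumption 1, a learner for unit-demand bidders outputs, with probability at least $9/10$, an interim IR and $\epsilon$-BIC mechanism with revenue at least $\mathsf{Rev}(D)-\epsilon$. Then it uses $\Omega(m/\epsilon^2)$ samples.*

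Thus the sample complexity is $\tilde\Theta(m/\epsilon^2)$ for every fixed $n$.

**Additive and Constrained-Additive Bidders.** Suppose a bundle is worth the largest total value of a feasible subset, and feasible subsets have at most $k\le m$ items. After division by $k$, Assumption 3 holds with $L=1$ and Assumption 2 holds with $L=1/k$. For one buyer and loss $\epsilon$ in the original units, Theorem 1 uses
$$\tilde O\big(\min\{k^2m,\;km^{3/2}\}/\epsilon^2\big)$$
samples. For an additive buyer this is $\tilde O(m^{5/2}/\epsilon^2)$. Theorem 3 gives the same exponent of $\epsilon$ for many bidders. The exponent is optimal by the case $m=1$ of Theorem 4.

# Appendix

## A Missing Proofs from Section 3

The proof has four parts. Section A.1 shows that empirical marginals are close to the true ones. Section A.2 introduces a smoothed payoff function. Section A.3 bounds the estimation error of a function by its mean and its slope. Section A.4 combines these facts across scales.

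### A.1 The Relative Deviation Inequality

We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. Let a class of sets have growth function $\mathbb S$, and let $\hat P$ be the empirical distribution of $N$ samples from $P$. With probability at least $1-\delta'$, every set $I$ in the class satisfies
$$|P(I)-\hat P(I)|\le2\sqrt{\max\{P(I),\hat P(I)\}\cdot\frac{\ln(8\,\mathbb S(2N)/\delta')}{N}}.$$
For intervals, $\mathbb S(2N)\le(2N+1)^2$. Dividing by $\sqrt{P(I)}+\sqrt{\hat P(I)}$ and taking a union bound gives the following.

**Lemma 1.** *With probability at least $1-\delta/3$, the distributions $D$ and $\hat D$ are $\gamma_N$-close, where*
$$\gamma_N^2=\frac4N\ln\frac{24nm(2N+1)^2}{\delta}.$$

### A.2 The Smoothed Payoff

Fix a screening problem, a payoff rule $\pi$ and a menu $M$. Define
$$U_s(v)=\max_{(x,p)\in M}\big[w(v,x)-p+s\pi(x,p)\big],\qquad g_s(v)=\frac{U_s(v)-U_0(v)}s,$$
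for $s\in[0,1]$ and $s\in(0,1]$, respectively. Each $U_s$ is $L$-regular.

**Lemma 2.**

1. *$0\le g_s(v)\le1$, and $g_s(v)$ is nondecreasing in $s$.*
2. *If an option $y\in M$ gives $v$ utility at least $U_0(v)-b$, then $g_s(v)\ge\pi(y)-b/s$.*
3. *Every utility-maximizing option of $v$ in $M_s$ has payoff at least $g_s(v)-s$. Consequently, $\mathbb E_Rg_s\le\mathsf{OPT}_R(\pi)+s$ for every distribution $R$.*

*Proof.* The function $s\mapsto U_s(v)$ is a maximum of affine functions with slopes in $[0,1]$, which gives (1). For (2), substitute $y$ in the definition of $U_s$.

For (3), a utility-maximizing option in $M_s$ comes from an option $y\in M$ attaining $U_s(v)$. Thus $U_s(v)\le U_0(v)+s\pi(y)$, that is, $\pi(y)\ge g_s(v)$. The discount lowers the price of $y$, and hence its payoff, by at most $s$. ∎

### A.3 Technical Lemmas

**Lemma 3.** *Let $P,Q$ be $\gamma$-close distributions on $[0,1]$, and let $R$ be a convex combination of them. Let $\omega:[0,1]\to(0,1]$ be nonincreasing with $\omega(z)\ge R([z,1])$. For every Lipschitz $h\ge0$ and every $\vartheta>0$,*
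$$\Big|\int h\,d(P-Q)\Big|\le\vartheta\int\frac h\omega\,dR+\frac{4\gamma^2}\vartheta\int_0^1\omega|h'|\,dz+2\gamma^2\int_0^1|h'|\,dz.$$

*Proof.* Since $R(I)\ge\min\{P(I),Q(I)\}$, every interval satisfies
$$|P(I)-Q(I)|\le\gamma\big(\sqrt{P(I)}+\sqrt{Q(I)}\big)\le2\gamma\sqrt{R(I)}+\gamma^2.\tag{3}$$
Fix $y\ge0$ and a connected component $I$ of $\{h>y\}$. The component $[0,1]$ has zero discrepancy, so assume $I\ne[0,1]$. Put $A_I=\int_I dR/\omega$. We assign to $I$ a point $z_I$ with $h(z_I)=y$.

- If $0\notin I$, let $z_I$ be its left endpoint. Monotonicity of $\omega$ gives $R(I)\le\omega(z_I)A_I$.
- Otherwise $I=[0,z_I)$. Its complement is an interval with the same absolute discrepancy, and
$$\min\{R(I),R(I^c)\}\le2R(I)R(I^c)\le2A_I\,\omega(z_I).$$

In both cases, (3) gives
$$|P(I)-Q(I)|\le2\gamma\sqrt{2\omega(z_I)A_I}+\gamma^2\le\vartheta A_I+\frac{2\gamma^2\omega(z_I)}\vartheta+\gamma^2.$$
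Each point is assigned to at most two components. Therefore
$$|(P-Q)(h>y)|\le\vartheta\int_{\{h>y\}}\frac{dR}\omega+\sum_{z:\,h(z)=y}\Big(\frac{4\gamma^2\omega(z)}\vartheta+2\gamma^2\Big).$$
Integrate over $y\ge0$. The claim follows from the area formula $\int\sum_{z:h(z)=y}\varphi(z)\,dy=\int_0^1\varphi|h'|\,dz$, valid for Bore $\varphi\ge0$. ∎

Now let $P,Q$ be as in Theorem 2. We connect them by the product distributions
$$R^t=\prod_{i=1}^m\big((1-t)Q_i+tP_i\big),\qquad t\in[0,1].$$

**Lemma 4.** *Let $q:[0,1]^m\to[0,1]$ be a linear combination of $L$-regular functions whose absolute coefficients sum to at most $B$, where $B\ge1$. For all $t\in[0,1]$ and $\theta\in(0,1]$,*
$$\Big|\frac d{dt}\mathbb E_{R^t}q\Big|\le\theta\,\mathbb E_{R^t}q+\frac{\eta^2B}\theta.$$

*Proof.* Write $R=R^t$, $\bar q=\mathbb E_Rq$ and $h_i(z)=\mathbb E_{v_{-i}\sim R_{-i}}q(z,v_{-i})$. By the product rule,
$$\frac d{dt}\mathbb E_{R^t}q=\sum_{i=1}^m\int h_i\,d(P_i-Q_i).\tag{4}$$
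Under either assumption, $|h_i'|\le LB$. We will bound the absolute value of (4) by
$$\theta\bar q+L\gamma^2+\frac{8d\ell\gamma^2B}\theta+2Lm\gamma^2B.\tag{5}$$
Since $d\ge Lm$ and $\ell\ge2$, this is at most $\theta\bar q+10d\ell\gamma^2B/\theta$. Condition (1) then proves the lemma.

*(a) Lipschitz valuations.* If $\bar q>0$, the distribution with density $q/\bar q$ has relative entropy at most $\ln(1/\bar q)$ with respect to $R$. Its marginal densities are $h_i/\bar q$. Relative entropy with respect to a product distribution is at least the sum of the marginal relative entropies. Pinsker's inequality [5] and Cauchy–Schwarz therefore give
$$\sum_i\int|h_i-\bar q|\,dR_i\le\bar q\sqrt{2m\ln(1/\bar q)}\le\sqrt m\,\bar q\big(1+\ln(1/\bar q)\big)\le\sqrt m\,(\ell\bar q+L\gamma^2).$$
The last step uses $\bar q\ln(L\gamma^2/\bar q)\le L\gamma^2$. If $\bar q=0$, the left side is zero.

Apply Lemma 3 to $(h_i-\bar q)^+$ and to $(\bar q-h_i)^+$, with $\omega\equiv1$ and $\vartheta=\theta/(\sqrt m\,\ell)$. Their absolute derivatives sum to $|h_i'|$ almost everywhere. Summing over $i$ gives (5).

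*(b) Convex valuations.* Let $\omega_i(z)=\max\{R_i([z,1]),1/m\}$. We first show that
$$\sum_i\int_0^1\omega_i|h_i'|\,dz\le2LB.\tag{6}$$
Let $U$ be $L$-regular. Write $\partial_iU$ for its left partial derivative, set to zero when $v_i=0$.

Fix $v$, and suppose that $A=\{i:v_i>0\}$ has size $k\ge1$. For small $b>0$, the point $v-b\mathbf 1_A$ is the average of the points $v-bke_i$, $i\in A$. Convexity gives
$$\sum_{i\in A}\frac{U(v)-U(v-bke_i)}{bk}\le\frac{U(v)-U(v-b\mathbf 1_A)}b\le L.$$
Hence $\sum_i\partial_iU\le L$ everywhere.

The function $u_i(z)=\mathbb E\,U(z,v_{-i})$ has a nondecreasing left derivative $u_i'(z)=\mathbb E\,\partial_iU(z,v_{-i})\in[0,L]$. Thus $R_i([z,1])\,u_i'(z)\le\mathbb E_R\partial_iU$, and
$$\sum_i\int_0^1\omega_iu_i'\,dz\le\sum_i\big(\mathbb E_R\partial_iU+L/m\big)\le2L.$$
The triangle inequality proves (6).

Next let $W(v)=\sum_i1/\omega_i(v_i)$. For $v_i\sim R_i$, we have $\Pr\big[R_i([v_i,1])\le y\big]\le y$. It follows that $\mathbb E[1/\omega_i(v_i)]\le1+\ln m$. The summands of $W/m$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Hence $\mathbb Ee^{W/m}\le e^{2+2\ln m}$. Using $0\le q\le1$ and $x^+\le e^x$,
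$$\sum_i\int\frac{h_i}{\omega_i}\,dR_i=\mathbb E[qW]\le m\ell\bar q+m\,\mathbb E(W/m-\ell)^+\le m(\ell\bar q+L\gamma^2).\tag{7}$$
Apply Lemma 3 to each $h_i$ with weight $\omega_i$ and $\vartheta=\theta/(m\ell)$. Together with (6) and (7), this gives (5). ∎

### A.4 Finishing the Proofs of Theorems 1 and 2

*Proof of Theorem 2.* For any menu $M$, with its functions $g_s$, define
$$\phi_M(t)=\mathbb E_{R^t}g_\eta,\qquad V(t)=\sup_M\phi_M(t),\qquad\Delta_M(t)=V(t)-\phi_M(t).$$
By Lemma 2(2) with $b=0$, $\phi_M(t)$ is at least the expected payoff of $M$ under $R^t$. Combining this with Lemma 2(3),
$$\mathsf{OPT}_{R^t}(\pi)\le V(t)\le\mathsf{OPT}_{R^t}(\pi)+\eta.\tag{8}$$

*Decomposing across scales.* Write
$$g_\eta=g_1-\sum_{s\in\{\eta,2\eta,4\eta,\dots,1/2\}}q_s,\qquad q_s:=g_{2s}-g_s=\frac{U_{2s}-2U_s+U_0}{2s}.$$
By Lemma 2, $0\le q_s\le1$. Lemma 2 and (8) also give $\mathbb E_{R^t}g_{2s}\le V(t)+2s$ and $\mathbb E_{R^t}g_s\ge\phi_M(t)$. Therefore
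$$\mathbb E_{R^t}q_s\le2s+\Delta_M(t).$$
Lemma 4 with $B=2/s$ and $\theta=\eta/(2s)$ now yields
$$\Big|\frac d{dt}\mathbb E_{R^t}q_s\Big|\le5\eta+\frac\eta{2s}\Delta_M(t).$$
For $g_1=U_1-U_0$, the same lemma with $B=2$ and $\theta=\eta$ gives the bound $3\eta$. There are $J$ scales, and $\sum_s\eta/(2s)\le1$. Hence every menu satisfies
$$|\phi_M'(t)|\le a+\Delta_M(t),\qquad a:=(5J+3)\eta.\tag{9}$$

*Moving along the path.* By (4), each $\phi_M$ is $m$-Lipschitz. Thus $V$ is $m$-Lipschitz and each $\Delta_M$ is $2m$-Lipschitz. For any $t,t'$, inequality (9) gives
$$V(t')\ge\phi_M(t')\ge\phi_M(t)-|t'-t|\big(a+\Delta_M(t)+2m|t'-t|\big).$$
Choosing menus with $\Delta_M(t)\to0$, we get
$$V(t')\ge V(t)-a|t'-t|-2m|t'-t|^2.$$
Summing over increasingly fine partitions shows that $V$ is $a$-Lipschitz. Consequently $\Delta_M'\le2a+\Delta_M$ almost everywhere, and Grönwall's inequality gives
$$\Delta_M(1)\le e\,\Delta_M(0)+2(e-1)a.$$

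For the menu in the theorem, (8) gives $\Delta_M(0)\le2\eta$, so $\Delta_M(1)\le6\eta+4a$. By Lemma 2(3), the payoff of $M_\eta$ under $P$ is at least
$$\phi_M(1)-\eta\ge V(1)-7\eta-4a.$$
Finally, $V(1)\ge\mathsf{OPT}_P(\pi)$ and $V(1)\ge V(0)-a\ge\mathsf{OPT}_Q(\pi)-a$. Since $7\eta+5a\le50J\eta$, the first assertion follows. Exchanging $P$ and $Q$ gives the second. ∎

*Proof of Theorem 1.* We have $\eta=\Omega(\epsilon/\log(2/\epsilon))$, so the stated $N$ makes (1) hold for $\gamma=\gamma_N$.

The closure of the set of (lottery, expected payment) pairs used by a truthful, interim IR mechanism is a menu. In this menu, every type's original option remains optimal. Hence $\mathsf{Rev}(D)\le\mathsf{OPT}_D(\pi)$ for $\pi(x,p)=p$. Lemma 1 and Theorem 2 give the revenue bound.

To obtain ex-post IR, suppose that report $b$ selects $(x,p)$ and that $o$ is drawn from $x$. Charge $p\,w(b,o)/w(b,x)$, or zero if $w(b,x)=0$. The expected charge is $p$, so incentives and revenue are unchanged. The charge is at most $w(b,o)$ because $p\le w(b,x)$. ∎

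## B Missing Proofs from Section 4

Choose $N$ so that (1) holds for $\gamma=\gamma_N$, with $L/n$ and $d/n$ in place of $L$ and $d$. Since $1/\eta=\tilde O(n/\epsilon)$, we can take $N=\tilde O(nd/\epsilon^2)$. Also $\ln K=\tilde O(nm)$, so $T=\tilde O(nm/\epsilon^2)$.

We condition on the first $N$ samples and assume the event of Lemma 1. Theorem 2 then applies to $D_j$ and $\hat D_j$ in bidder $j$'s screening problem, for every plan.

### B.1 Existence of a Good Plan

**Lemma 5.** *Feasible plans exist, and the plan chosen in step 1 satisfies $n\sum_jr_j\ge\mathsf{Rev}(D)-n\tau$.*

*Proof.* Take any BIC, interim IR mechanism for $D$. Let $a_j(z,b)$ be the interim value of type $z$ when it reports $b$, divided by $n$. Let $p_j(b)$ be the interim payment, also divided by $n$. Then
$$u_j(z):=a_j(z,z)-p_j(z)=\max_b\,[a_j(z,b)-p_j(b)]\ge0.$$

For each cell $c_j$, let $b_j(c_j)$ follow $D_j$ conditioned on that cell, independently across bidders. For a cell of probability zero, use its center. Define a plan as follows:

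- $\mu_j$ gives the cell probabilities under $D_j$.
- $X(c)$ is the mechanism's outcome distribution on the reports $(b_j(c_j))_j$.
- $r_j=\mathbb E_{D_j}p_j$.

The mechanism's revenue is $n\sum_jr_j$. It suffices to show that this plan is feasible.

Put $\bar p_j(c_j)=\mathbb E\,p_j(b_j(c_j))$. By independence, $\bar w_j(z,c_j)=\mathbb E\,a_j(z,b_j(c_j))$. Hence
$$\bar w_j(z,c_j)-\bar p_j(c_j)\le u_j(z)\qquad\text{for every cell }c_j.$$
For the cell containing $z$, the left side is at least $u_j(z)-2\eta^2$. This holds because both $a_j(\cdot,b)$ and $u_j$ vary by at most $\eta^2$ on a cell.

Offer each cell at price $(\bar p_j(c_j)-2\eta^2)^+$. Every type obtains nonnegative utility from its own cell, so this is a menu. That utility is within $4\eta^2$ of the best available. Lemma 2, parts (2) and (3), with $s=\eta$ now gives, for every payoff rule,
$$\mathsf{OPT}_{D_j}(\pi)\ge\alpha r_j+\mathbb E_{\mu_j}f-2\eta^2-4\eta-\eta\ge\alpha r_j+\mathbb E_{\mu_j}f-\kappa.$$
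By Theorem 2, passing to $\hat D_j$ loses at most another $\kappa$. This proves (2). ∎

### B.2 Analysis of the Calibration Error

Under truthful reporting in the output mechanism, let $\nu_j$ be the distribution of $c_j$, and let $\tilde r_j$ be the expectation of $p_j$. The message profile has distribution $\nu=\prod_j\nu_j$.

**Lemma 6.** *With probability at least $1-2\delta/3$ over the second batch of samples,*
$$\sum_j(r_j-\tilde r_j)\le9\tau,\qquad|\mathbb E_\nu\psi-\mathbb E_\mu\psi|\le21\tau\quad\text{for every test }\psi.$$

*Proof.* Order the $nT$ steps $(j,t)$ as in the algorithm. Let $\mathbb E_{j,t}$ denote expectation given the earlier steps. The type $v_j^{(t)}$ is independent of those steps. A chosen price lies in $[0,1/n]$, so $|\rho_{0,j}|\le4\tau/n$. In particular, all scores have absolute value at most $1/2$.

*The weights stay small.* Step $(j,t)$ multiplies $\sum_eZ_e$ by
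$$1+\tfrac14\sum_e\lambda_e\rho_{e,j}=1-\tau\big(\pi(c_j,p)-\alpha r_j-\mathbb E_{\mu_j}f\big).$$
By Theorem 2 and (2), the conditional expectation of this factor is at most $1+3\tau\kappa\le1+3\tau^2/n$. The final total weight therefore has expectation at most $Ke^{3\tau^2T}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\ln Z_e\le\ln(3K/\delta)+3\tau^2T\le4\tau^2T\qquad\text{for all }e.\tag{10}$$

*From realized to expected scores.* For each $e$, the product
$$\prod_{j,t}\frac{(1+\rho_{e,j}/4)^{-1}}{\mathbb E_{j,t}\big[(1+\rho_{e,j}/4)^{-1}\big]}$$
has expectation one. With probability at least $1-\delta/3$, all $K$ such products are at most $3K/\delta\le e^{\tau^2T}$. Together with (10), this gives
$$\sum_{j,t}-\ln\mathbb E_{j,t}\big[(1+\rho_{e,j}/4)^{-1}\big]\le5\tau^2T.$$

For $|x|\le1/2$, we have $x/(1+x/4)\ge\ln(1+x)$. Indeed, the difference vanishes at zero, and its derivative has the sign of $x/2-x^2/16$. Using $-\ln y\ge1-y$, any random variable with $|\rho|\le1/2$ therefore satisfies
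$$-\ln\mathbb E\big[(1+\rho/4)^{-1}\big]\ge\tfrac14\,\mathbb E\frac\rho{1+\rho/4}\ge\tfrac14\,\mathbb E\ln(1+\rho).$$
We conclude that, simultaneously for all experts,
$$\sum_j\frac1T\sum_t\mathbb E_{j,t}\ln(1+\rho_{e,j})\le20\tau^2.\tag{11}$$
The inner average is exactly an expectation over bidder $j$'s option in the output mechanism.

*Revenue.* Take $e=0$ in (11) and use $\ln(1+x)\ge x-x^2$. This gives
$$4\tau\sum_j(r_j-\tilde r_j)-16\tau^2/n\le20\tau^2,$$
which proves the first claim.

*Tests.* For $e=(\psi,c')$, inequality (11) reads
$$\sum_j\Big(\mathbb E_{c_j\sim\nu_j}\ln H_j^\psi(c'_{<j},c_j)-\ln H_{j-1}^\psi(c'_{<j})\Big)\le20\tau^2.$$
This holds for every $c'$, so we may average over $c'\sim\nu$. The sum telescopes, giving
$$\tau\,\mathbb E_\nu\psi-\ln\mathbb E_\mu e^{\tau\psi}\le20\tau^2.$$
Hoeffding's lemma [5] gives $\ln\mathbb E_\mu e^{\tau\psi}\le\tau\,\mathbb E_\mu\psi+\tau^2/8$. Thus $\mathbb E_\nu\psi-\mathbb E_\mu\psi\le21\tau$. Applying this to $1-\psi$ gives the other direction. ∎

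### B.3 Proof of Theorem 3

A chosen option satisfies $0\le p_j\le\bar w_j(b_j,c_j)$. The charge therefore lies in $[0,w_j(b_j,o)]$, which proves ex-post IR.

With probability at least $1-\delta$, the events of Lemmas 1 and 6 both hold. Define the actual interim value of a message by
$$\tilde w_j(z,c_j)=\mathbb E_{c_{-j}\sim\nu_{-j}}w_j(z,X(c)).$$
Applying Lemma 6 at the center of the cell containing $z$, we obtain
$$|\tilde w_j(z,c_j)-n\bar w_j(z,c_j)|\le21\tau+2\eta^2\le22\tau\tag{12}$$
for every $j$, $z$ and $c_j$.

Suppose report $b$ selects $(c_j,p_j)$. Its expected charge is $p_j\tilde w_j(b,c_j)/\bar w_j(b,c_j)$, which is within $22\tau$ of $np_j$ by (12). If the denominator vanishes, both the charge and $np_j$ are zero. The expected utility of a true type $z$ is therefore within $44\tau$ of
$$n\big(\bar w_j(z,c_j)-p_j\big).$$
For every value of $t_j$, truthful reporting maximizes this last expression. No misreport can gain more than $88\tau\le\epsilon$.

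Finally, Lemmas 5 and 6 show that the revenue is at least
$$n\sum_j\tilde r_j-22n\tau\ge\mathsf{Rev}(D)-32n\tau\ge\mathsf{Rev}(D)-n\epsilon.\qquad∎$$

## C The Lower Bound for Unit-Demand Bidders

We prove Theorem 4 by Assouad's method, embedding one pricing decision for each item. All bidders but one have value zero for every item. By IR they pay nothing, so we consider a single buyer.

### C.1 The Instances

Let $\zeta=400\epsilon\le1/2$. For $\xi\in\{-1,1\}^m$, put
$$b=\frac1{3m}\Big(1+\frac1m\Big)^{-(m-1)},\qquad b_i=b(1-\zeta\xi_i).$$
Under $D_\xi$, item $i$ takes the values $0$, $1/4$ and $1$ with probabilities proportional to $1$, $1/m$ and $b_i$. Call the last two values *low* and *high*. Since $b_i\le1/(2m)$, the normalizing constant satisfies
$$Z=\prod_i(1+1/m+b_i)\le e^{3/2}<5.$$

The types $e_i/4$ and $(e_i+e_k)/4$, for $i\ne k$, have probabilities $1/(Zm)$ and $1/(Zm^2)$. Moreover,
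$$A_i:=\Pr[i\text{ is the only high item}]=\frac{1-\zeta\xi_i}{3Zm},$$
and
$$\Pr[i\text{ and }k\text{ are high}]\le\frac{b_ib_k(1+1/m)^{2(m-2)}}Z\le\frac1{4Zm^2}.\tag{13}$$
Let $\beta_\xi$ be the probability that there are either at least two high items, or no high item and at least two low items. Set $\Lambda_\xi=\beta_\xi/4+\sum_iA_i$.

### C.2 Bounds on the Revenue

**Lemma 7.** *Consider an interim IR, $\epsilon$-BIC mechanism, and let $y_i$ be the probability that type $e_i/4$ receives item $i$. Its revenue under $D_\xi$ is at most*
$$\Lambda_\xi+\frac\zeta{4Zm}\sum_i\xi_iy_i+\epsilon.$$

*Proof.* Let $y_{ik}$ be the probability that type $(e_i+e_k)/4$ receives $i$ or $k$. We bound the payment of each type.

- By IR, the zero type pays nothing, type $e_i/4$ pays at most $y_i/4$, and type $(e_i+e_k)/4$ pays at most $\frac14-\frac14(1-y_{ik})$. Every other type without a high item pays at most $\frac14$.
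- A type whose only high item is $i$ can report $e_i/4$. Its utility is therefore at least $\frac34y_i-\epsilon$, so it pays at most $1-\frac34y_i+\epsilon$.
- A type whose first two high items are $i$ and $k$ can report $(e_i+e_k)/4$. It therefore pays at most $\frac14+\frac34(1-y_{ik})+\epsilon$.

Take expectations. By (13), each $1-y_{ik}$ has a nonpositive coefficient and can be dropped. The coefficient of $y_i$ is
$$\frac1{4Zm}-\frac34A_i=\frac{\zeta\xi_i}{4Zm}.\qquad∎$$

**Lemma 8.** *Let $y_i^*=1$ if $\xi_i=1$, and $y_i^*=1/2$ otherwise. Then*
$$\mathsf{Rev}(D_\xi)\ge\Lambda_\xi+\frac\zeta{4Zm}\sum_i\xi_iy_i^*.$$

*Proof.* Offer the following options:

- nothing, at price $0$;
- the uniform lottery on any two items, at price $1/4$;
- item $i$ with probability $y_i^*$, at price $y_i^*/4$;
- item $i$ with certainty, at price $1-\frac34y_i^*$.

A type without a high item has maximum utility zero. Type $e_i/4$ attains it while paying $y_i^*/4$. A type with at least two low items and no high item attains it while paying $1/4$.

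A type whose only high item is $i$ obtains utility $\frac34y_i^*\ge\frac38$ by buying $i$ with certainty. No option is better, since a two-item lottery gives it at most $\frac38$.

A type with at least two high items has maximum utility $\frac34$. It attains this with a two-item lottery at price $1/4$.

Averaging these payments proves the claim. ∎

### C.3 Finishing the Proof of Theorem 4

Draw $\xi$ uniformly and run the learner on $N$ samples from $D_\xi$. Using the quantities $y_i$ of its output, define
$$Y=\frac1m\sum_i\xi_i(y_i^*-y_i)\le1.$$
When the learner succeeds, Lemmas 7 and 8 imply $\zeta Y/(4Z)\le2\epsilon$, so $Y\le1/10$. Hence
$$\mathbb EY\le0.9\cdot0.1+0.1=0.19.\tag{14}$$

Flipping $\xi_i$ changes only the probability that item $i$ is high. The distribution of that item conditional on not being high is unchanged. The two probabilities differ by at most $2\zeta b$, and the corresponding Bernoulli variances are at least $(b/2)/(5/2)^2\ge b/13$. Bounding relative entropy by the $\chi^2$ divergence, each sample contributes at most $52\zeta^2b\le18\zeta^2/m$.

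By Pinsker's inequality, flipping $\xi_i$ changes the law of the $N$ samples by at most $3\zeta\sqrt{N/m}$ in total variation. If $N\le m/(900\zeta^2)$, this is at most $1/10$, and therefore $\mathbb E[\xi_iy_i]\le1/20$. Since $\mathbb E[\xi_iy_i^*]=1/4$, we would have $\mathbb EY\ge1/5$, contradicting (14). Thus
$$N>\frac m{900\zeta^2}=\Omega(m/\epsilon^2).\qquad∎$$
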